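\documentclass{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions*}{Assumptions}

\newcommand{\F}{\mathcal{F}(\Theta)}
\newcommand{\one}{\bm{1}}
\newcommand{\st}[1]{\langle #1\rangle}

\title{From Conditioning Rules to Bayes Rules:\\
A Classification of Coherent Possibilistic Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sup-normalised Gibbs posterior has been characterised by coherence axioms in which possibility functions are assumed to be conditioned by division. This paper removes that assumption. Conditioning may be any operation satisfying two qualitative postulates, with no formula or continuity imposed. On any parameter set with at least three elements, we prove that a non-degenerate coherent update exists if and only if conditioning is division on an increasing rescaling of the possibility degrees, and that the update is then the Gibbs rule on the same scale. As a consequence, conditioning by a t-norm supports coherent learning exactly when the t-norm is strict. We also find all coherent rules when evidence accumulates through an arbitrary continuous t-norm. These results answer, in its axiomatic form, a question of Houssineau and Ch\'erief-Abdellatif on alternative conjunctions.
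\end{abstract}

%%%%
\section{Introduction}

Axiomatic arguments for Bayes' rule usually start from a way of handling certain information and deduce a way of handling graded information. One takes for granted how to condition on an event, asks that learning from data be compatible with this operation, and finds that a single family of updates survives. \citet{bissiri2016general} obtained the Gibbs posterior for probability distributions in this way, and \citet{houssineau2026bayes} obtained its sup-normalised counterpart for possibility functions.

For probabilities, the starting point is uncontroversial. Possibility theory, however, has many conditioning rules, and the one used by \citet{houssineau2026bayes} divides by the possibility of the conditioning event. Ratios, and with them the product, are thus already present in the axioms. Those authors note that their analysis is tied to the product and leave the treatment of other conjunctions open. This leads to the question studied here: \emph{which ways of conditioning a possibility function allow coherent learning from losses, and which updates do they allow?}

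We answer it for every conditioning rule with two qualitative properties:
\begin{enumerate*}[label=\roman*)]
\item conditioning on a fully possible event changes nothing inside that event, and
\item conditioning on a pair makes its more plausible member fully possible.
\end{enumerate*}
If a coherent update learns anything from finitely supported priors, then there is a unique increasing bijection $\varphi$ of $[0,1]$ such that the posterior $\psi[\ell,\pi]$ and the conditional $\pi_A$ are given by
\begin{align}
\label{eq:update}
\psi[\ell,\pi](\theta)&=\varphi^{-1}\bigg(\frac{\exp(-\ell(\theta))\,\varphi(\pi(\theta))}{\sup_{\vartheta\in\Theta}\exp(-\ell(\vartheta))\,\varphi(\pi(\vartheta))}\bigg),\\
\label{eq:cond}
\pi_A(\theta)&=\varphi^{-1}\bigg(\frac{\one_A(\theta)\,\varphi(\pi(\theta))}{\sup_{\vartheta\in A}\varphi(\pi(\vartheta))}\bigg).
\end{align}
Division therefore moves from the hypotheses to the conclusion.

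\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Joint classification.} Theorem~\ref{thm:main} derives \eqref{eq:update} and \eqref{eq:cond} on an arbitrary set with at least three elements. It assumes no continuity and no symmetry between parameter values, and it allows each value of $\pi_A$ and of $\psi[\ell,\pi]$ to depend on the whole of the inputs. None of its six axioms can be omitted.
\item \textbf{The product case.} Corollary~\ref{cor:rate} recovers the characterisation of \citet{houssineau2026bayes} from four of their five axioms, with monotonicity weakened. Some weakening is necessary, since the strict form of that axiom cannot be satisfied (Remark~\ref{rem:strict}).
\item \textbf{Alternative conjunctions.} Among all t-norms, continuous or not, exactly the strict ones give a conditioning rule that supports coherent learning (Corollary~\ref{cor:tnorm}). Theorem~\ref{thm:evidence} extends the classification to evidence that accumulates through any continuous t-norm.
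\end{itemize}

%%%%
\section{Related work}

The coherence axioms considered here go back to \citet{bissiri2016general}; see \citet{mcalinn2026when} for a recent decision-theoretic analysis of loss-based updating. For probabilities, \citet{cripps2018divisible} shows that updating rules which are insensitive to the way information is divided are reparametrisations of Bayes' rule. Our conclusion is of the same kind, but concerns possibility functions and identifies the reparametrisation as one scalar function applied pointwise.

Conditioning by the minimum is due to \citet{hisdal1978conditional} and \citet{dubois1988possibility}, and conditioning by general t-norms is studied by \citet{decooman1997possibility}. Several criteria have been used to choose between these rules. \citet{hsia1994possibilistic} compares three of them through a notion of independence and retains the product. \citet{debaets1999conditioning} are led to strict t-norms by asking when conditioning again yields a possibility measure. \citet{benferhat2015why} obtain the minimum from an invariance requirement. On the logarithmic scale, product conditioning and the Gibbs update are the operations on ranking functions of \citet{spohn1988ordinal} and \citet{shenoy1991spohn}. The idea that qualitative laws of belief change can determine a numerical scale appears in \citet{hild2008measurement}, where the laws concern iterated contraction.

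The closest results are Theorem~1 of \citet{houssineau2026bayes} and its counterpart for information deletion, Theorem~3 of \citet{montcho2026coherent}. The latter uses a strict monotonicity axiom on pairwise odds. Both assume product conditioning, which preserves odds, and the arguments rest on the multiplicativity of odds along triples. That route is closed in our setting, since conditioning is not known to preserve any numerical quantity. We keep from it the strategy of working with pairs and triples, and construct the scale from the update by order arguments.

%%%%
\section{Possibility Theory and Conditioning}

Throughout, $\Theta$ is a fixed set and $\F$ is the set of functions $\pi:\Theta\to[0,1]$ with supremum $1$. We write $\sup_A\pi$ for the possibility of $A\subseteq\Theta$. The \emph{support} of $\pi$ is $\{\pi>0\}$, and a \emph{mode} is a point where $\pi=1$. When $\Theta$ is infinite, there may be no mode.

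A \emph{conditioning rule} assigns, to some pairs $(\pi,A)$ with $\sup_A\pi>0$, a function $\pi_A\in\F$ that vanishes outside $A$. It must be defined at least when $\sup_A\pi=1$, and when $A$ has two elements and $\sup_A\pi>0$. We allow partial rules because some classical ones fail to be normalised on infinite events. A rule is \emph{total} if it is defined whenever $\sup_A\pi>0$. We abbreviate $\pi_{\{a,b\}}$ to $\pi_{ab}$.

\begin{assumptions*}[Qualitative conditioning]
For every $\pi\in\F$:
\begin{enumerate}[label=C\arabic*,leftmargin=28pt]
\item\label{C1} (\emph{Unsurprising events}) If $\sup_A\pi=1$, then $\pi_A=\one_A\pi$.
\item\label{C2} (\emph{Best of two}) If $a\ne b$, $\pi(a)\ge\pi(b)$ and $\pi(a)>0$, then $\pi_{ab}(a)=1$.
\end{enumerate}
\end{assumptions*}

These postulates are in the spirit of belief revision \citep{agm1985logic}: information consistent with current beliefs is simply added, and otherwise the most plausible remaining alternatives are retained. We call the rule \emph{discriminating} if, in addition, $\pi(a)>\pi(b)$ implies $\pi_{ab}(b)<1$. This last property is not a standing assumption.

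\paragraph{Conditioning on a scale.} A \emph{scale} is an increasing bijection $\varphi$ of $[0,1]$. It is continuous, so it commutes with suprema. We refer to \eqref{eq:cond} as \emph{$\varphi$-conditioning}. It satisfies \ref{C1}--\ref{C2} and is discriminating. The identity scale gives product conditioning.

\paragraph{Conditioning by a t-norm.} A t-norm is a commutative, associative, non-decreasing operation $\otimes$ on $[0,1]$ with neutral element $1$. For $A$ finite or fully possible, \emph{$\otimes$-conditioning} is defined by
\begin{equation}
\label{eq:residual}
\pi_A(\theta)=\sup\big\{z\in[0,1]: z\otimes\textstyle\sup_A\pi\le\pi(\theta)\big\},\qquad\theta\in A .
\end{equation}
It satisfies \ref{C1} because $z\otimes1=z$, and \ref{C2} because $z\otimes y\le y$. A t-norm is \emph{strict} if it is continuous and strictly increasing on $(0,1]^2$. Equivalently, $x\otimes y=\varphi^{-1}(\varphi(x)\varphi(y))$ for some scale $\varphi$ \citep[Ch.~5]{klement2000triangular}. The minimum and the \L{}ukasiewicz t-norm $\max(x+y-1,0)$ are not strict.

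%%%%
\section{Axiomatic approach}

Unless stated otherwise, a \emph{loss} is a bounded function $\ell:\Theta\to\mathbb R$. Unbounded losses are treated in Proposition~\ref{prop:unbounded}. An \emph{update rule} maps each loss $\ell$ and prior $\pi\in\F$ to a posterior $\psi[\ell,\pi]\in\F$.

\begin{assumptions*}[Coherence]
For all losses $\ell,\ell'$, all $\pi\in\F$ and all $A$ with $\sup_A\pi>0$:
\begin{enumerate}[label=U\arabic*,leftmargin=28pt]
\item\label{U1} (\emph{Sequential coherence}) $\psi[\ell',\psi[\ell,\pi]]=\psi[\ell+\ell',\pi]$.
\item\label{U2} (\emph{Compatibility with conditioning}) $\sup_A\psi[\ell,\pi]>0$, and $\psi[\ell,\pi]_A=\psi[\ell,\pi_A]$ on $A$ whenever both conditionals are defined.
\item\label{U3} (\emph{Weak monotonicity}) If $\ell>\ell'$ on $A$ and $\ell=\ell'$ outside $A$, then $\sup_A\psi[\ell,\pi]\le\sup_A\psi[\ell',\pi]$.
\item\label{U4} (\emph{Vacuous losses}) $\psi[\ell,\pi]=\pi$ for constant $\ell$.
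\end{enumerate}
\end{assumptions*}

A rule satisfying \ref{U1}--\ref{U4} is called \emph{coherent}. Under product conditioning, \ref{U1}, \ref{U2} and \ref{U4} are axioms A2.1, A2.2 and A2.4 of \citet{houssineau2026bayes}. The positivity in \ref{U2} is implicit there, as the supremum appears in a denominator. Their shift invariance A2.5 follows from \ref{U1} and \ref{U4}.

\begin{remark}[On strict monotonicity]
\label{rem:strict}
Axiom A2.3 of \citet{houssineau2026bayes} is \ref{U3} with a strict inequality in the conclusion. For $A=\Theta$ and $\ell=\ell'+1$, it requires $1<1$. The Gibbs rule also violates it on proper subsets: for the prior $(1,\frac12,\frac12)$, a small loss at the first point leaves that point fully possible. We therefore use the weak form, which matches the informal description in their Appendix~D. Under product conditioning and the other axioms, \ref{U3} is also implied by the pairwise axiom of \citet{montcho2026coherent}, once the sign of the loss is reversed. Indeed, that axiom lowers the odds of each point of $A$ against each point outside $A$, and one can take suprema.
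\end{remark}

Weak monotonicity allows a rule to ignore the data. We call $\psi$ \emph{degenerate} if $\psi[\ell,\pi]=\pi$ for every loss and every finitely supported prior. We write $\Gamma_\varphi[\ell,\pi]$ for the right-hand side of \eqref{eq:update}.

\begin{theorem}
\label{thm:main}
Let $\Theta$ have at least three elements, and let the conditioning rule satisfy \ref{C1}--\ref{C2}.
\begin{enumerate}[label=(\alph*)]
\item An update rule $\psi$ is coherent and non-degenerate if and only if there is a scale $\varphi$ such that $\psi=\Gamma_\varphi$ and the conditioning rule is $\varphi$-conditioning wherever it is defined. The scale is unique.
\item If the conditioning rule is discriminating, then the only coherent degenerate rule is $\psi[\ell,\pi]=\pi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It first shows that, starting from ignorance on a pair, the update depends only on the loss difference within that pair. The resulting response curve is then shown to be the same for all pairs, to have no jumps, and to decrease to $0$. Its inverse gives the scale. In particular, $\varphi$ can be elicited: $\varphi^{-1}(\exp(-t))$ is the possibility left to a value which, from ignorance, incurs a loss exceeding that of its only competitor by $t$.

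\paragraph{Role of the learning rate.} No learning rate appears in \eqref{eq:update} because it is absorbed in the scale. It reappears as the only remaining freedom once conditioning is fixed.

\begin{corollary}
\label{cor:rate}
Let $\Theta$ have at least three elements. Under $\varphi_0$-conditioning, the coherent rules are exactly $\psi[\ell,\pi]=\Gamma_{\varphi_0}[w\ell,\pi]$ with $w\ge0$. In particular, under product conditioning they are exactly the sup-normalised Gibbs rules $\psi[\ell,\pi]\propto\exp(-w\ell)\pi$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), the degenerate case is $w=0$. Otherwise $\psi=\Gamma_\varphi$, where $\varphi$ and $\varphi_0$ give the same conditioning. Condition a three-point prior with values $x\le y\le 1$ and $1$ on its first two points. This shows that $h=\varphi\circ\varphi_0^{-1}$ satisfies $h(u/v)=h(u)/h(v)$ for $0<u\le v\le1$. An increasing multiplicative bijection of $(0,1]$ is a positive power, so $\varphi=\varphi_0^{1/w}$ with $w>0$, and $\Gamma_\varphi[\ell,\pi]=\Gamma_{\varphi_0}[w\ell,\pi]$. Conversely, each $\varphi_0^{1/w}$ gives the same conditioning as $\varphi_0$.
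\end{proof}

\paragraph{Unbounded losses.} On an infinite set, an unbounded loss can make the normalising constant infinite, so the domain of the rule has to be restricted. The formula persists on any domain that contains the two-point problems.

\begin{proposition}
\label{prop:unbounded}
In the setting of Theorem~\ref{thm:main}, let $\psi$ be defined on a set $\mathcal D\subseteq\mathbb R^\Theta\times\F$ that contains $(\ell,\pi)$ whenever $\ell$ is bounded or the support of $\pi$ has at most two points. Suppose that \ref{U1}--\ref{U4} hold whenever their terms are defined, and that $\psi$ is non-degenerate on bounded losses, with scale $\varphi$. Then, for every $(\ell,\pi)\in\mathcal D$, the supremum in \eqref{eq:update} is finite and \eqref{eq:update} holds.
\end{proposition}

The proof is in Appendix~\ref{app:unbounded}.

%%%%
\section{Alternative conjunctions}

A conjunction can enter an inference in two places: in conditioning, and in the accumulation of evidence. We consider them in turn.

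\subsection{Conditioning by a t-norm}

\begin{corollary}
\label{cor:tnorm}
Let $\Theta$ have at least three elements and let $\otimes$ be any t-norm. There is a non-degenerate coherent rule for $\otimes$-conditioning if and only if $\otimes$ is strict. If $x\otimes y=\varphi_0^{-1}(\varphi_0(x)\varphi_0(y))$, these rules are exactly $\Gamma_{\varphi_0}[w\ell,\pi]$ with $w>0$.
\end{corollary}

\begin{proof}
Suppose such a rule exists, with scale $\varphi$, and put $z\odot y=\varphi^{-1}(\varphi(z)\varphi(y))$. Comparing \eqref{eq:cond} and \eqref{eq:residual} on three-point priors gives
\[
\sup\{z:z\otimes y\le x\}=\varphi^{-1}\big(\varphi(x)/\varphi(y)\big),\qquad 0<x\le y\le1 .
\]
Fix $y,z\in(0,1)$. If $z\odot y<x\le y$, then $z$ lies strictly below this supremum, so $z\otimes y\le x$. If $0<x<z\odot y$, then $z$ lies strictly above it, so $z\otimes y>x$. Hence $z\otimes y=z\odot y$. All t-norms agree on the boundary of $[0,1]^2$, so $\otimes$ is strict. Conversely, for a strict t-norm, \eqref{eq:residual} is $\varphi_0$-conditioning and Corollary~\ref{cor:rate} applies.
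\end{proof}

For example, the Hamacher product $xy/(x+y-xy)$ has scale $\varphi_0(x)=\exp(1-1/x)$. Its coherent posteriors are $1/(1+Q-\inf Q)$ with $Q=1/\pi+w\ell$, and decay polynomially in the loss. Minimum conditioning and \L{}ukasiewicz conditioning are discriminating and come from non-strict t-norms, so their only coherent rule returns the prior.

\subsection{Accumulating evidence by a t-norm}

One may suspect that strict t-norms are favoured only because losses are added in \ref{U1}. We therefore let evidence accumulate through a continuous t-norm $\otimes$. Let $\mathcal E$ be the set of likelihoods $L:\Theta\to(0,1]$ with $\inf L>0$; the outright exclusion of values is left to conditioning. A rule $\Psi:\mathcal E\times\F\to\F$ is \emph{$\otimes$-coherent} if
\[
\Psi[L',\Psi[L,\pi]]=\Psi[L\otimes L',\pi]\qquad\text{whenever }L\otimes L'\in\mathcal E,
\]
and if it satisfies \ref{U2}--\ref{U4} with likelihoods in place of losses, the hypothesis $\ell>\ell'$ becoming $L<L'$. Degeneracy is defined as before.

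We use the following facts from the structure theory of continuous t-norms \citep[Ch.~5]{klement2000triangular}. If $z\otimes z=z$, then $x\otimes z=\min(x,z)$ for all $x$. Let $\tau$ be the infimum of the positive idempotents $z$. If $\tau>0$, then $\tau$ is idempotent and there is a continuous, strictly decreasing $f:[0,\tau]\to[0,\infty]$ with $f(\tau)=0$ and
\begin{equation}
\label{eq:generator}
x\otimes y=f^{-1}\big(\min(f(x)+f(y),f(0))\big),\qquad x,y\in[0,\tau].
\end{equation}
This $f$ is unique up to a positive factor. When $\tau>0$ we fix one and define the score $S(x)=f(\min(x,\tau))$ on $(0,1]$.

\begin{theorem}
\label{thm:evidence}
Let $\Theta$ have at least three elements, let the conditioning rule be total and satisfy \ref{C1}--\ref{C2}, and let $\otimes$ be a continuous t-norm. A rule $\Psi$ is $\otimes$-coherent and non-degenerate if and only if $\tau>0$ and, for some scale $\varphi$, the conditioning rule is $\varphi$-conditioning and
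\[
\Psi[L,\pi]=\Gamma_\varphi[S\circ L,\pi].
\]
\end{theorem}

The proof is in Appendix~\ref{app:evidence}. Changing the way evidence accumulates thus admits no new conditioning rule. For the minimum, $\tau=0$, and no conditioning rule makes learning possible. For the \L{}ukasiewicz t-norm, $S(x)=1-x$, and learning is possible provided that conditioning is done by a strict t-norm.

Finally, let $\Theta$ be finite and let one continuous t-norm serve both purposes. If a non-degenerate rule exists, the proof of Corollary~\ref{cor:tnorm} gives $x\otimes y=\varphi^{-1}(\varphi(x)\varphi(y))$. Hence $S=-w\log\varphi$ for some $w>0$, and
\[
\varphi\big(\Psi[L,\pi]\big)\propto\varphi(\pi)\,\varphi(L)^w .
\]
This is the tempered prior-likelihood product, with all degrees read on the scale $\varphi$.

%%%%
\section{Discussion}

Under two qualitative postulates on conditioning, there is a single possibilistic Bayes rule up to a change of scale. The requirement that graded evidence can be learned coherently is enough to produce the multiplicative structure of conditioning.

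\paragraph{What the axioms leave open.} Every scale occurs in Theorem~\ref{thm:main}, so coherence cannot choose one. For a vacuous prior, all scales give the same family of level sets and differ only in the levels attached to them. Choosing $\varphi$ is then a calibration problem, of which choosing a learning rate is a one-parameter case.

\paragraph{Future avenues.} Our results concern the axiomatic viewpoint, and we have not studied information conservation for other conjunctions. They also rely on constant evidence being vacuous, and on \ref{C1}. It would be useful to classify the rules that appear without \ref{U4}, and to treat conditioning rules derived from credal sets, which need not satisfy \ref{C1}.

\appendix

%%%%
\section{Axiom audit}
\label{app:audit}

No hypothesis of Theorem~\ref{thm:main}(a) can be omitted. Let $\Theta=\{a,b,c\}$ and let $G$ be the rule $\Gamma_\varphi$ for the identity scale. Each of the following non-degenerate examples violates the axiom named and satisfies the other five. The first four use product conditioning.
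\begin{itemize}
\item[\ref{U1}] Take $\psi[\ell,\pi]=G[\ell^3,\pi]$.
\item[\ref{U2}] Take $G[\ell,\pi]$ if $\pi$ has full support, and $G[2\ell,\pi]$ otherwise.
\item[\ref{U3}] Take $G[-\ell,\pi]$.
\item[\ref{U4}] Take $G[v\ell,\pi]$, where $v:\Theta\to(0,\infty)$ is not constant.
\item[\ref{C1}] Take the update of the second example. Let $\pi_A$ be the square of the product conditional if $\pi$ has full support and $A\ne\Theta$, and the product conditional otherwise. Squaring doubles the learning rate, which restores \ref{U2}.
\item[\ref{C2}] Let $H:\F\to\F$ square the value at $a$ and keep the others. Take $\psi[\ell,\pi]=H^{-1}G[\ell,H\pi]$, and conjugate product conditioning by $H$ in the same way. Then \ref{C1}, \ref{U1}, \ref{U2} and \ref{U4} are inherited. Axiom \ref{U3} is immediate if $\psi[\ell',\pi]$ has a mode in $A$. Otherwise $\ell$ and $\ell'$ have the same normalising constant, and no value on $A$ increases. Axiom \ref{C2} fails for the prior $(\frac12,\frac12,1)$.
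\end{itemize}
On $\Theta=\{a,b\}$, the last construction satisfies all six axioms. From ignorance, a loss $t>0$ at $a$ gives $a$ the possibility $\exp(-t/2)$, while a loss $t$ at $b$ gives $b$ the possibility $\exp(-t)$. This is not of the form \eqref{eq:update}, so three elements are needed.

%%%%
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In the lemmas below, $\Theta$ has at least three elements, \ref{C1}--\ref{C2} hold, and $\psi$ is coherent. We write $\ell\cdot\pi$ for $\psi[\ell,\pi]$ and $e_a$ for the indicator of $\{a\}$. For distinct $a,b,c$, the functions $\st{x,y}_{ab}$ and $\st{x,y,z}$ take the displayed values at $a,b$ and at $a,b,c$ respectively, and vanish elsewhere. Let $\mathcal F_{ab}$ be the set of possibility functions vanishing outside $\{a,b\}$, and let $o_{ab}=\st{1,1}_{ab}$. We use two families of losses:
\[
P_{ab}=\big\{\ell:\ell(a)>\ell(b)=\inf\ell\big\},\qquad
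K_c=\Big\{\ell:\inf_{\theta\ne c}\ell(\theta)>\ell(c)\Big\}.
\]
The set $K_c$ is open for the supremum norm and closed under sums and positive multiples. It is contained in $P_{ac}$ for every $a\ne c$. For any loss $\ell$, we have $\ell-Te_c\in K_c$ for all large $T$.

The first lemma collects the direct consequences of the axioms. Parts (a) and (b) will often be used without mention.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item The additive group of losses acts on $\F$, constants act trivially, and supports are preserved. Moreover, $(\ell\cdot\pi)_A=\ell\cdot\pi_A$ on all of $\Theta$ whenever both conditionals are defined.
\item Let $\rho\in\F$ and $\rho(b)>0$. If $\rho_{ab}(a)<1$, then $\rho(a)<\rho(b)$. If $a$ or $b$ is a mode of $\rho$, then $\rho_{ab}$ agrees with $\rho$ on $\{a,b\}$. In particular, if $\rho_{\theta b}(\theta)<1$ for every $\theta\ne b$ in the support of $\rho$, then $\rho(b)=1$ and $\rho(\theta)=\rho_{\theta b}(\theta)$ for these $\theta$.
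\item If $\ell\in P_{ab}$ and $p\in\mathcal F_{ab}$, then $(\ell\cdot p)(a)\le p(a)\le((-\ell)\cdot p)(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The action is given by \ref{U1} and \ref{U4}. By \ref{U2} for singletons, an update cannot shrink the support. Applying this to $-\ell$ shows that it cannot enlarge it either. Both sides of the last identity therefore vanish outside $A$.

(b) The first claim is the contrapositive of \ref{C2} and the second is \ref{C1}. The third follows from these and $\sup\rho=1$.

(c) The first inequality follows from (a) if $p(a)=0$. Otherwise, apply \ref{U3} to the losses $\ell-\ell(b)$ and $0$, with $A=\{\ell>\ell(b)\}$. This set contains $a$ but not $b$. The second inequality is the first one applied to $(-\ell)\cdot p$.
\end{proof}

Call a pair $\{a,b\}$ \emph{inert} if every loss fixes $o_{ab}$, and \emph{active} otherwise. On an active pair, weak monotonicity becomes strict.

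\begin{lemma}
\label{lem:sign}
Let $\{a,b\}$ be active.
\begin{enumerate}[label=(\alph*)]
\item If $\ell(a)>\ell(b)$, then $(\ell\cdot o_{ab})(a)<1$.
\item Suppose that $\ell\in P_{ab}$ or $-\ell\in P_{ba}$. Then $(\ell\cdot p)(a)<1$ for every $p\in\mathcal F_{ab}$ with $p(b)=1$. Consequently, $0<\rho(a)\le\rho(b)$ implies $(\ell\cdot\rho)(a)<(\ell\cdot\rho)(b)$ for every $\rho\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $o=o_{ab}$. For $t>0$ we have $-te_a\in P_{ba}$, so Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\label{eq:bstays}
(te_a\cdot o)(b)=1 .
\end{equation}
Suppose that $te_b$ fixes $o$ for some $t>0$. Given any $\ell$, choose an integer $n$ with $-\ell-nte_b\in K_b\subseteq P_{ab}$. Lemma~\ref{lem:basic}(c) gives $(\ell\cdot o)(a)=((\ell+nte_b)\cdot o)(a)=1$. Taking $\ell=e_a$ and using \eqref{eq:bstays}, we find that $e_a$ fixes $o$. The same argument with $a$ and $b$ exchanged now gives $(\ell\cdot o)(b)=1$ for every $\ell$. The pair is then inert, a contradiction. By symmetry, $te_a$ does not fix $o$ either, and so $(te_a\cdot o)(a)<1$ for all $t>0$ by \eqref{eq:bstays}.

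(a) If $\ell\in P_{ab}$, then $\ell-\varepsilon e_a\in P_{ab}$ for small $\varepsilon>0$, and hence $(\ell\cdot o)(a)\le(\varepsilon e_a\cdot o)(a)<1$. In general, choose $r$ with $\ell(b)<r<\ell(a)$, and put $\ell_1=\min(\ell,r)$ and $\ell_2=\max(\ell,r)$. Then
\[
\ell_1+\ell_2=\ell+r,\qquad -\ell_1\in P_{ba},\qquad \ell_2\in P_{ab}.
\]
By the case just treated, with $a$ and $b$ exchanged, $-\ell_1$ does not fix $o$, so neither does $\ell_1$. Since $(\ell_1\cdot o)(b)=1$ by Lemma~\ref{lem:basic}(c), we get $(\ell_1\cdot o)(a)<1$. Applying $\ell_2$ does not increase this value.

(b) Let $\ell\in P_{ab}$. If $p=o$, use (a). Otherwise $(\ell\cdot p)(a)\le p(a)<1$. Now let $-\ell\in P_{ba}$, so that $(\ell\cdot p)(b)=1$. If we also had $(\ell\cdot p)(a)=1$, then $p=(-\ell)\cdot o$, and (a) would give $p(b)<1$, a contradiction. For the last claim, take $p=\rho_{ab}$, which satisfies $p(b)=1$ by \ref{C2}.
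\end{proof}

The next lemma shows that the loss outside a pair cannot break a tie within it. A countability argument replaces the continuity that we have not assumed.

\begin{lemma}
\label{lem:ties}
If $\ell(a)=\ell(b)$, then $\ell$ fixes $o_{ab}$. Hence $\ell\cdot o_{ab}$ depends only on $\ell(a)-\ell(b)$. Moreover, either all pairs are inert or all pairs are active.
\end{lemma}

\begin{proof}
For the first claim, we may assume that $\{a,b\}$ is active. Pick a third point $c$. Since $\ell$ is the difference of $\ell-Te_c$ and $-Te_c$, it suffices to treat a loss $d\in K_c$ with $d(a)=d(b)$.

Let $\pi=\st{\frac12,\frac12,1}$. For $k\in K_c$, Lemma~\ref{lem:basic} gives $k\cdot\pi=\st{X(k),Y(k),1}$, where
\[
X(k)=(k\cdot\pi_{ac})(a)\le\tfrac12,\qquad Y(k)=(k\cdot\pi_{bc})(b)\le\tfrac12 .
\]
Neither $X$ nor $Y$ increases when an element of $K_c$ is added to $k$. Since $\pi_{ab}=o_{ab}$ by \ref{C2}, Lemma~\ref{lem:sign}(a) gives $X(k)<Y(k)$ if $k(a)>k(b)$, and $X(k)>Y(k)$ if $k(a)<k(b)$.

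Let $0<s<t$ and $m_\pm=\frac{s+t}{2}d\pm\varepsilon e_a$. For small $\varepsilon>0$, the losses $m_\pm-sd$ and $td-m_\pm$ lie in $K_c$. Therefore
\[
Y(sd)\ge Y(m_+)>X(m_+)\ge X(td),\qquad X(sd)\ge X(m_-)>Y(m_-)\ge Y(td).
\]
We also have $X(sd)\ge X(td)$ and $Y(sd)\ge Y(td)$. The open intervals with endpoints $X(td)$ and $Y(td)$, for $t>0$, are thus pairwise disjoint, and only countably many are non-empty. For every other $t$ we have $X(td)=Y(td)$, so $td\cdot o_{ab}=(td\cdot\pi)_{ab}=o_{ab}$. Choosing $t$ such that this holds for both $t$ and $t+1$ shows that $d$ fixes $o_{ab}$.

For the last claim, let $\{a,b\}$ be inert and let $c$ be any third point. The loss $e_a$ fixes $o_{ab}$, and it fixes $o_{bc}$ by the first claim. So $\rho=e_a\cdot\st{1,1,1}$ satisfies $\rho_{ab}=o_{ab}$ and $\rho_{bc}=o_{bc}$. One of $a,b,c$ is a mode of $\rho$, and hence all three are, by Lemma~\ref{lem:basic}(b). Thus $e_a$ fixes $o_{ac}$, and $\{a,c\}$ is inert by Lemma~\ref{lem:sign}(a). Every pair that meets an inert pair is therefore inert, and the claim follows.
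\end{proof}

We first dispose of the inert case.

\begin{lemma}
\label{lem:inert}
If all pairs are inert, then $\psi$ is degenerate. If the conditioning rule is also discriminating, then every loss fixes every prior that has a mode.
\end{lemma}

\begin{proof}
Let $a,b,c$ be distinct, $x\in(0,1)$, $\ell\in K_b$ and $\rho=\ell\cdot\st{x,1,1}$. Then $\rho_{ab}(a)\le x<1$, so $a$ is not a mode of $\rho$. Since $\rho_{bc}=o_{bc}$, both $b$ and $c$ are modes. Hence $\rho=\st{x',1,1}$ with $0<x'\le x$. The same holds for $\ell\in K_c$. It then holds for every loss, because
\[
\ell=\big(\ell+T(e_c-e_b)\big)+T(e_b-e_c)\in K_b+K_c
\]
for large $T$. Applying this to $-\ell$ and $\rho$ gives $x'=x$. Conditioning on $\{a,b\}$ shows that $\st{x,1}_{ab}$ is fixed. As $a,b$ are arbitrary, every loss fixes every element of every $\mathcal F_{ab}$.

Now let $\pi$ have a mode $b$ and let $\rho=\ell\cdot\pi$. Then $\rho$ and $\pi$ have the same conditionals on pairs. If the support is finite, $\rho$ has a mode $c$, and either $c=b$ or $\rho(b)=\rho_{bc}(b)=\pi_{bc}(b)=1$. If the conditioning rule is discriminating, then $\rho_{\theta b}(b)=\pi_{\theta b}(b)=1$ gives $\rho(\theta)\le\rho(b)$ for all $\theta\neq b$. In both cases $b$ is a mode of $\rho$, and so $\rho(\theta)=\rho_{\theta b}(\theta)=\pi_{\theta b}(\theta)=\pi(\theta)$ for all $\theta\ne b$.
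\end{proof}

The central step is to show that, in the active case, every positive degree can be reached from ignorance. Step~3 below plays the part of the Archimedean property in the theory of measurement of \citet{holder1901axiome}.

\begin{lemma}
\label{lem:scale}
If all pairs are active, there is a decreasing bijection $g:[0,\infty)\to(0,1]$ such that, for all $a\ne c$ and all losses with $\ell(a)\ge\ell(c)$,
\[
\ell\cdot o_{ac}=\st{g(\ell(a)-\ell(c)),1}_{ac}.
\]
\end{lemma}

\begin{proof}
Put $g_{ac}(t)=(te_a\cdot o_{ac})(a)$ for $t\ge0$. By Lemmas~\ref{lem:sign} and~\ref{lem:ties}, the displayed formula holds with $g_{ac}$ in place of $g$. The function $g_{ac}$ is positive and $g_{ac}(0)=1$. It is non-increasing by Lemma~\ref{lem:basic}(c). It is injective, since $g_{ac}(s)=g_{ac}(t)$ implies that $(t-s)e_a$ fixes $o_{ac}$.

Fix distinct $a,b,c$, and write $g_a=g_{ac}$ and $g_b=g_{bc}$. For $x\in(0,1]$, let $D_a(\ell,x)=(\ell\cdot\st{x,1}_{ac})(a)$, and define $D_b$ likewise. We have the following facts, the first two also with $b$ in place of $a$:
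\begin{align}
D_a(\ell,g_a(s))&=g_a(s+\ell(a)-\ell(c))&&\text{if }s+\ell(a)-\ell(c)\ge0,\label{eq:orbit}\\
D_a(\ell+k,x)&\le D_a(\ell,x)&&\text{if }k\in K_c,\label{eq:mono}\\
k\cdot\st{x,y,1}&=\st{D_a(k,x),D_b(k,y),1}&&\text{if }k\in K_c.\label{eq:triple}
\end{align}
Here \eqref{eq:orbit} follows from \ref{U1}, and \eqref{eq:mono} from Lemma~\ref{lem:basic}(c). For \eqref{eq:triple}, Lemma~\ref{lem:sign}(b) gives $D_a(k,x)<1$ and $D_b(k,y)<1$, and Lemma~\ref{lem:basic}(b) applies. For $t>0$, put $R_t(x)=D_a(-te_c,x)$. Since $(-te_c)\cdot\st{x,1}_{ac}=\st{R_t(x),1}_{ac}$, the map $R_t$ is injective.

\emph{Step 1: comparison.} We claim that, for $s\ge0$ and $0<u<t<v$,
\begin{align}
x\le g_b(s)&\implies R_t(x)<g_b(s+u),\label{eq:upper}\\
x\ge g_b(s)&\implies R_t(x)>g_b(s+v).\label{eq:lower}
\end{align}
Let $\rho=\st{x,g_b(s),1}$. For \eqref{eq:upper}, take $m=-ue_c+\delta e_a$ with $0<\delta<t-u$. Then $m\in K_c$, $-te_c-m\in K_c$ and $-m\in P_{ba}$. Lemma~\ref{lem:sign}(b) applied to $\rho$, together with \eqref{eq:orbit}--\eqref{eq:triple}, gives
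\[
R_t(x)\le D_a(m,x)<D_b(m,g_b(s))=g_b(s+u).
\]
For \eqref{eq:lower}, take $m=-ve_c-\delta e_a$ with $0<\delta<v-t$. Then $m\in K_c$, $m+te_c\in K_c$ and $-m\in P_{ab}$. Lemma~\ref{lem:sign}(b), with $a$ and $b$ exchanged, gives
\[
R_t(x)\ge D_a(m,x)>D_b(m,g_b(s))=g_b(s+v).
\]
This proves the claim. Taking $x=1$ and $s=0$ yields $g_b(v)<g_a(t)<g_b(u)$. Hence $g_a=g_b$ at every continuity point of $g_b$, and the two functions have the same limit $\eta\in[0,1)$ at infinity.

\emph{Step 2: there are no jumps.} Let $x\in(\eta,1)$ and $r=\sup\{s\ge0:g_b(s)\ge x\}$, which is finite. Since $g_b$ is monotone, we can choose $t>0$ such that $g_b$ is continuous at $r+t$. In \eqref{eq:upper}, let $u\uparrow t$ and $s\uparrow r$, taking $s=0$ if $r=0$. In \eqref{eq:lower}, let $v\downarrow t$ and $s\downarrow r$. We obtain
\[
R_t(x)=g_b(r+t)=g_a(r+t)=R_t(g_a(r)),
\]
so $x=g_a(r)$. Thus $g_a$ is a decreasing bijection onto $(\eta,1]$, and is therefore continuous. By symmetry, so is $g_b$, and hence $g_a=g_b$.

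\emph{Step 3: the limit is zero.} Suppose that $\eta>0$, and let $\ell\in K_c$. Put $m=Te_c+e_a$, with $T>0$ so large that $-\ell-m\in K_c$, and let
\[
\rho=m\cdot\st{\eta,g_b(T+1),1}.
\]
Since $m\in P_{ab}$, Lemma~\ref{lem:sign}(b) gives $\rho(a)<\rho(b)$. By \eqref{eq:orbit}, $\rho_{bc}(b)=g_b(1)<1$, so $\rho(b)<\rho(c)$. Thus $c$ is the mode of $\rho$, and $D_a(m,\eta)=\rho(a)<1$. By \eqref{eq:mono}, $x'=D_a(-\ell,\eta)$ is also less than $1$. It follows that $(-\ell)\cdot\st{\eta,1}_{ac}=\st{x',1}_{ac}$, and so $\eta=D_a(\ell,x')\le x'$.

If $x'>\eta$, then $x'$ is a value of $g_a$ by Step~2, and so is $\eta$ by \eqref{eq:orbit}, which is false. Hence $x'=\eta$ and $D_a(\ell,\eta)=\eta$. By symmetry, $D_b(\ell,\eta)=\eta$. By \eqref{eq:triple}, every $\ell\in K_c$ fixes $\st{\eta,\eta,1}$, and therefore fixes its conditional $o_{ab}$. For $\ell=e_a-e_c$, this contradicts Lemma~\ref{lem:sign}(a). So $\eta=0$.

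\emph{Step 4: all pairs have the same curve.} By Step~2, $g_{ac}$ does not depend on $a$. Let $t>0$ and $\rho=te_a\cdot\st{1,1,1}$. Then $a$ is not a mode of $\rho$ by Lemma~\ref{lem:sign}(a), and $\rho_{bc}=o_{bc}$ by Lemma~\ref{lem:ties}. So $b$ and $c$ are both modes, and $g_{ab}(t)=\rho(a)=g_{ac}(t)$. Hence $g_{ac}$ does not depend on $c$ either.
\end{proof}

In the active case, we define the scale by $\varphi(x)=\exp(-g^{-1}(x))$ for $x>0$ and $\varphi(0)=0$. Like $\psi$, the rule $\Gamma_\varphi$ is a support-preserving action of the group of losses. The next lemma passes from pairs to priors with a mode.

\begin{lemma}
\label{lem:modes}
If all pairs are active, then $\ell\cdot\pi=\Gamma_\varphi[\ell,\pi]$ whenever $\pi$ and $\Gamma_\varphi[\ell,\pi]$ both have a mode.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}, $k\cdot o_{ab}=\Gamma_\varphi[k,o_{ab}]$ for every loss $k$, and every possibility function with support $\{a,b\}$ has this form. The two actions therefore agree on $\mathcal F_{ab}$. Write $\sigma=\Gamma_\varphi[\ell,\pi]$.

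Suppose first that $\pi(c)=1$ and $\ell\in K_c$. For every $\theta\ne c$,
\[
(\ell\cdot\pi)_{\theta c}(\theta)=\varphi^{-1}\big(\exp(\ell(c)-\ell(\theta))\,\varphi(\pi(\theta))\big)=\sigma(\theta)<1,
\]
so $\ell\cdot\pi=\sigma$ by Lemma~\ref{lem:basic}(b).

Suppose next that $\pi$ and $\sigma$ have a common mode $c$. Take $k=-Te_c$ with $T>0$ so large that $\ell+k\in K_c$. The first case gives $k\cdot(\ell\cdot\pi)=\Gamma_\varphi[\ell+k,\pi]=\Gamma_\varphi[k,\sigma]=k\cdot\sigma$, and hence $\ell\cdot\pi=\sigma$.

In general, let $c$ be a mode of $\pi$ and $b$ a mode of $\sigma$. Put $k=\log\varphi(\pi(b))\,e_b$. Then $\pi'=\Gamma_\varphi[k,\pi]$ is $\pi$ with its value at $b$ raised to $1$, so both $b$ and $c$ are modes of $\pi'$. The second case gives $k\cdot\pi=\pi'$ and $(\ell-k)\cdot\pi'=\sigma$.
\end{proof}

The last lemma covers possibility functions whose supremum is not attained.

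\begin{lemma}
\label{lem:extend}
Let $\gamma$ be either the rule $\gamma[\ell,\pi]=\pi$ or a rule $\Gamma_\varphi$. If $\ell\cdot\pi=\gamma[\ell,\pi]$ whenever $\pi$ and $\gamma[\ell,\pi]$ both have a mode, then $\psi=\gamma$.
\end{lemma}

\begin{proof}
We may assume that $\Theta$ is infinite. Both $\chi=\psi$ and $\chi=\gamma$ satisfy
\begin{equation}
\label{eq:restrict}
\textstyle\sup_A\pi=\sup_A\chi[\ell,\pi]=1\implies\chi[\ell,\one_A\pi]=\one_A\,\chi[\ell,\pi].
\end{equation}
For $\psi$ this follows from \ref{C1} and Lemma~\ref{lem:basic}(a), and for $\gamma$ from its formula.

Suppose first that $\pi(c)=0$ for some $c$. Put $A=\Theta\setminus\{c\}$ and $\pi^+=\pi+e_c$, so that $\pi^+$ has a mode and $\one_A\pi^+=\pi$. If $\gamma$ is the identity rule, then $\ell\cdot\pi^+=\pi^+$, and \eqref{eq:restrict} gives $\ell\cdot\pi=\pi$.

If $\gamma=\Gamma_\varphi$, pick $b$ in the support of $\pi$, and take $k=-Te_b$ with $T$ so large that $b$ is a mode of $\gamma[k,\pi^+]$. Then $k\cdot\pi^+=\gamma[k,\pi^+]$. By \eqref{eq:restrict}, $k\cdot\pi=\gamma[k,\pi]$, and this function has a mode. The function $\sigma=\gamma[\ell,\pi]$ also vanishes at $c$, so there is likewise a loss $k'$ such that $k'\cdot\sigma=\gamma[k',\sigma]$ has a mode. Under $\gamma$, the loss $k'+\ell-k$ sends $k\cdot\pi$ to $k'\cdot\sigma$. By hypothesis it does so under $\psi$ as well, and cancelling $k'$ gives $\ell\cdot\pi=\sigma$.

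Now let $\pi$ be arbitrary. For any element of $\F$, there is at most one point whose removal lowers the supremum. So, for all but at most three points $c$, the functions $\pi$, $\ell\cdot\pi$ and $\gamma[\ell,\pi]$ all have supremum $1$ on $A=\Theta\setminus\{c\}$. For such $c$, \eqref{eq:restrict} and the case above give
\[
\one_A(\ell\cdot\pi)=\ell\cdot(\one_A\pi)=\gamma[\ell,\one_A\pi]=\one_A\,\gamma[\ell,\pi].
\]
Using two different points $c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi$ be coherent and non-degenerate. By Lemmas~\ref{lem:ties} and~\ref{lem:inert}, all pairs are active. Lemmas~\ref{lem:scale}--\ref{lem:extend} then give $\psi=\Gamma_\varphi$. The scale is unique, because $\psi=\Gamma_\varphi$ forces $\varphi^{-1}(\exp(-t))=(te_a\cdot o_{ab})(a)$ for all $t\ge0$.

To identify the conditioning rule, let $\pi_A$ be defined and pick $c\in A$ with $\pi(c)>0$. Take $k=-Te_c$ with $T$ so large that $c$ is a mode of $k\cdot\pi$. Then $(k\cdot\pi)_A$ is defined, and \ref{C1} gives $k\cdot\pi_A=\one_A(k\cdot\pi)$. Applying $-k$, we find
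\[
\varphi(\pi_A)\propto\exp(k)\,\one_A\exp(-k)\,\varphi(\pi)=\one_A\,\varphi(\pi).
\]
Since $\varphi(\pi_A)$ has supremum $1$, this is \eqref{eq:cond}.

Conversely, $\Gamma_\varphi$ is non-degenerate. On the scale $\varphi$, both $\Gamma_\varphi$ and $\varphi$-conditioning multiply by a function and renormalise, which gives \ref{U1}, \ref{U2} and \ref{U4}. Let $\alpha$ and $\beta$ be the suprema of $\exp(-\ell)\varphi(\pi)$ over $A$ and over its complement, with $\beta=0$ if $A=\Theta$. Then
\[
\textstyle\sup_A\Gamma_\varphi[\ell,\pi]=\varphi^{-1}\big(\alpha/\max(\alpha,\beta)\big),
\]
which is non-decreasing in $\alpha$. This gives \ref{U3}, even with the hypothesis $\ell\ge\ell'$ on $A$, and proves (a).

For (b), all pairs are inert when $\psi$ is degenerate, and Lemmas~\ref{lem:inert} and~\ref{lem:extend} give $\psi[\ell,\pi]=\pi$. This rule is coherent for every conditioning rule.
\end{proof}

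%%%%
\section{Proof of Proposition~\ref{prop:unbounded}}
\label{app:unbounded}

By Theorem~\ref{thm:main}, bounded losses act through $\Gamma_\varphi$ and the conditioning rule is $\varphi$-conditioning. We keep the notation of Appendix~\ref{app:main}.

Let $p\in\mathcal F_{ab}$ and $\ell\in\mathbb R^\Theta$. By \ref{U2}, $\ell\cdot p$ is positive on the support of $p$. If $p(c)=0$, then $e_c$ fixes $p$, so it fixes $\ell\cdot p$ by \ref{U1}. By \eqref{eq:update}, this forces $(\ell\cdot p)(c)=0$. Hence the group $\mathbb R^\Theta$ acts on $\mathcal F_{ab}$ and preserves supports, and the proof of Lemma~\ref{lem:basic}(c) applies to it.

Let $d\ge0$ vanish at $a$ and $b$, and write $d\cdot o_{ab}=re_a\cdot o_{ab}=(-re_b)\cdot o_{ab}$ with $r\in\mathbb R$. Apply Lemma~\ref{lem:basic}(c) to the loss $d+\varepsilon e_a$ and the prior $|r|e_a\cdot o_{ab}$. This gives $g(|r|+r+\varepsilon)\le g(|r|)$ for every $\varepsilon>0$, so $r\ge0$. By symmetry, $-r\ge0$. Thus $d$ fixes $o_{ab}$, and by commutativity it fixes all of $\mathcal F_{ab}$. Every $\ell\in\mathbb R^\Theta$ is the sum of $\one_{\{a,b\}}\ell$ and a difference of two such functions $d$. So \eqref{eq:update} holds on $\mathcal F_{ab}$ for every $\ell$.

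Finally, let $(\ell,\pi)\in\mathcal D$ and $\rho=\psi[\ell,\pi]$, and fix $b$ with $\pi(b)>0$. For $\theta\ne b$, axiom \ref{U2} on $\{\theta,b\}$ gives
\[
\frac{\varphi(\rho(\theta))}{\varphi(\rho(b))}=\frac{\exp(-\ell(\theta))\,\varphi(\pi(\theta))}{\exp(-\ell(b))\,\varphi(\pi(b))}.
\]
So $\varphi(\rho)$ is a positive multiple of $\exp(-\ell)\varphi(\pi)$. Both claims follow from $\sup\varphi(\rho)=1$. \qed

%%%%
\section{Proof of Theorem~\ref{thm:evidence}}
\label{app:evidence}

Let $\Psi$ be $\otimes$-coherent and non-degenerate. For a positive idempotent $z$, viewed as a constant likelihood,
\begin{equation}
\label{eq:truncate}
\Psi[L,\pi]=\Psi[z,\Psi[L,\pi]]=\Psi[\min(L,z),\pi].
\end{equation}
If $\tau=0$, we can choose $z\le\inf L$, and then $\Psi[L,\pi]=\pi$ for all $L$ and $\pi$. Hence $\tau>0$.

By \eqref{eq:truncate} with $z=\tau$, the map $\Psi[L,\cdot]$ depends only on $k=S\circ L$. Denote it by $V_k$. The index ranges over the set $\mathcal N$ of bounded losses $k\ge0$ with $\sup k<f(0)$. Constants in $\mathcal N$ give the identity map, and \eqref{eq:generator} gives
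\begin{equation}
\label{eq:local}
V_kV_{k'}=V_{k+k'}\qquad\text{whenever }k,k'\ge0\text{ and }k+k'\in\mathcal N.
\end{equation}
For a bounded loss $\ell$, choose a constant $C$ and an integer $n\ge1$ with $(\ell+C)/n\in\mathcal N$, and define
\[
\psi[\ell,\cdot]=\big(V_{(\ell+C)/n}\big)^n .
\]
By \eqref{eq:local}, this map is unchanged when $n$ is replaced by a multiple, so it does not depend on $n$. For $C'>C$ and large $n$, we have $V_{(\ell+C')/n}=V_{(\ell+C)/n}V_{(C'-C)/n}=V_{(\ell+C)/n}$, so it does not depend on $C$ either. In particular, $\psi[k,\cdot]=V_k$ for $k\in\mathcal N$.

We check that $\psi$ is coherent. Axiom \ref{U4} is immediate. For large $n$, the maps $V_{(\ell+C)/n}$ and $V_{(\ell'+C')/n}$ commute and have product $V_{(\ell+\ell'+C+C')/n}$, which gives \ref{U1}.

No $V_k$ shrinks a support, so no $\psi[\ell,\cdot]$ does. By invertibility, all these maps preserve supports. Each $V_k$ therefore commutes with conditioning on the whole of $\Theta$. As the conditioning rule is total, so do the powers of $V_k$, which gives \ref{U2}.

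For \ref{U3}, let $d=\ell-\ell'$ be positive on $A$ and zero elsewhere, and choose $n$ with $d/n\in\mathcal N$. The likelihood $f^{-1}(d/n)$ is less than $\tau$ on $A$ and equal to $\tau$ elsewhere. Comparing it with the constant $\tau$ shows that $V_{d/n}$ never increases the possibility of $A$. Since $\psi[\ell,\pi]=(V_{d/n})^n\psi[\ell',\pi]$, axiom \ref{U3} follows.

The rule $\psi$ is non-degenerate because $\Psi$ is. Theorem~\ref{thm:main} now gives a scale $\varphi$ for which the conditioning rule is $\varphi$-conditioning and $\Psi[L,\pi]=\psi[S\circ L,\pi]=\Gamma_\varphi[S\circ L,\pi]$.

Conversely, let $\tau>0$. We have $\min(x\otimes y,\tau)=(x\otimes\tau)\otimes(y\otimes\tau)$, so \eqref{eq:generator} gives $S(x\otimes y)=S(x)+S(y)$ whenever $x\otimes y>0$. The score $S$ is non-increasing and non-constant, and $S\circ L$ is bounded for $L\in\mathcal E$. The properties of $\Gamma_\varphi$ established at the end of Appendix~\ref{app:main} then show that $\Gamma_\varphi[S\circ L,\pi]$ is $\otimes$-coherent and non-degenerate under $\varphi$-conditioning. \qed

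\end{document}
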